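\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bu}{\mathbf u}
\newcommand{\ddt}{\tfrac{d}{dt}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\allowdisplaybreaks

\title{\bf Distributed Optimization for Second-Order Multi-Agent Systems with Cost-Independent Inter-Event Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the distributed optimization algorithm of Yi, Yao, Yang, George, and Johansson for double integrators tolerates asynchronous sampling at a rate that does not depend on the cost functions. Each agent computes a time $\tau_i>0$ from the gains and the degrees in its neighborhood. It may then broadcast at arbitrary times at most $\tau_i$ apart, or follow a dynamic event-triggered law whose events are at least $\tau_i$ apart. In both cases the agents converge to a common minimizer for all convex costs, differentiable or not, and for the whole range of gains that works under continuous communication. With locally Lipschitz gradients, the objective error at every agent is $o(1/t)$, and convergence is exponential under quadratic growth, even if the minimizer is not unique. For continuous communication, we also prove the rate $o(1/\sqrt t)$ without smoothness and show that quadratic growth is necessary for exponential stability. Examples show that the exponents, the gain condition, and the order of $\tau_i$ in the degree are sharp.
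\end{abstract}

\section{INTRODUCTION}

In the optimal consensus problem, agents on a graph have to meet at a point that minimizes the sum of their private convex costs. A standard continuous-time solution combines local gradient feedback with proportional-integral coupling between neighbors \cite{wang,kia}. Since the coupling has to be computed from sampled positions, it is important to know how often an agent must broadcast, and what it must know in order to decide.

For first-order agents, \cite{kia} gives an admissible synchronous period in terms of convexity constants, Lipschitz constants, and Laplacian eigenvalues. Dynamic triggering laws are studied in \cite{du}, and triggered gradient tracking for smooth strongly convex problems in \cite{carnevale}. Strong convexity is relaxed to metric subregularity in \cite{liang}, without event triggering, and to the Polyak--\L ojasiewicz condition in \cite{xu}, with smooth costs and exponentially decaying thresholds. For discrete-time second-order agents, \cite{huang} obtains an ergodic $O(1/k)$ rate. Minimum inter-event times that rely on local data only are available for consensus problems without costs \cite{berneburg,guo}. There are also numerical methods that need no tuning to the costs, but they adapt their stepsizes in synchronous rounds \cite{chen} or solve proximal subproblems \cite{bastianello}.

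The closest work is that of Yi et al.\ \cite{yi}, who treat double integrators that measure their gradients at their current positions. Their gains need to satisfy only one inequality, $\theta<\alpha\gamma$. Their event-triggered result \cite[Theorem 2]{yi} gives exponential convergence without Zeno behavior if the gradients are globally Lipschitz and the global objective is restricted strongly convex. However, the triggering law involves the Lipschitz constants, the convexity constant, and the algebraic connectivity. These can be avoided by using a purely time-dependent threshold, but a minimum inter-event time is then asserted only if the threshold decays at a rate bounded in terms of the same quantities. The convergence speed for merely convex costs is left open there.

In this paper, we keep the algorithm and the gain condition of \cite{yi} and change only the triggering law. The new law contains no constant of any cost function and no global graph parameter. It has an explicit minimum inter-event time, which is the same for all costs and initial states. We prove convergence assuming only that the costs are convex and that a minimizer exists. With locally Lipschitz gradients we obtain last-iterate rates with sharp exponents, which answers the question in \cite{yi}. To our knowledge, no cost-independent sampling bound was known for this type of algorithm. Such a bound does not follow by treating fast sampling as a small perturbation, because an agent with a steep cost can oscillate arbitrarily many times between two broadcasts.

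Our proof starts from the Lyapunov function of \cite{yi} and adds a second one, built from a running average of the tangent planes of each cost. Averaged tangent planes are familiar from estimate sequences \cite{nesterov}, and our use of them is a time-domain form of the Zames--Falb multipliers \cite{zames}. We also borrow dynamic thresholds \cite{girard}, enforced waiting times \cite{dolk}, the treatment of sampling as a delay \cite{fridman}, \L ojasiewicz arguments for damped systems \cite{begout}, and the derivation of little-$o$ rates from monotonicity and summability \cite{davis}.

Section~\ref{s:pre} fixes the setting. Sections~\ref{s:ct} and~\ref{s:et} state the results for continuous and event-triggered communication. Section~\ref{s:ex} shows their sharpness, and Section~\ref{s:con} concludes. The proofs are in the Appendix.

\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm, $\dist$ the distance to a set, and $\partial$ the convex subdifferential. A local variable written without its index is the stacked vector, as in $x=(x_1,\dots,x_n)$. For $u\in\mathbb R^p$ we put $\bu=(u,\dots,u)$. A stacked vector is \emph{zero-sum} if its blocks add up to zero, and $\Pi$ is the orthogonal projection onto such vectors.

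\section{PRELIMINARIES}\label{s:pre}

\subsection{Algebraic Graph Theory}

The $n\ge2$ agents are the vertices of an undirected graph $\mathcal G$ with weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and neighbor sets $\mathcal N_i=\{j:a_{ij}>0\}$. The Laplacian has entries $L_{ii}=\sum_ja_{ij}$ and $L_{ij}=-a_{ij}$ for $j\ne i$. We also write $L$ for $L\otimes I_p$. If $\mathcal G$ is connected, then $L^\dagger L=\Pi$ and $x^\top Lx\ge\rho_2\|\Pi x\|^2$, where $L^\dagger$ is the pseudoinverse and $\rho_2$ is the smallest positive eigenvalue.

\subsection{Problem Formulation}

Agent $i$ has a position $x_i\in\mathbb R^p$, a velocity $y_i=\dot x_i$, and a private cost $f_i:\mathbb R^p\to\mathbb R$. Its control input is its acceleration. The agents seek a minimizer of
\[
F(u)=\sum_{i=1}^nf_i(u).
\]
We denote the minimum by $F^*$ and the set of minimizers by $X^*$.

\begin{assumption}[Convex]\label{a:cvx}
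Every $f_i$ is convex, and $X^*$ is nonempty.
\end{assumption}

The other two assumptions are used only for rates.

\begin{assumption}[Growth of order $r\ge2$]\label{a:gr}
On every bounded set, $F(u)-F^*\ge\mu\dist(u,X^*)^r$ for some $\mu>0$.
\end{assumption}

\begin{assumption}[Locally Lipschitz gradients]\label{a:lip}
Every $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz on bounded sets.
\end{assumption}

\begin{remark}
The restricted strong convexity assumed in \cite{yi} is $\nabla F(u)^\top(u-x^*)\ge m_f\|u-x^*\|^2$. Integration along rays gives Assumption~\ref{a:gr} on all of $\mathbb R^p$, with $r=2$ and $\mu=m_f/2$. The converse fails, for example for rank-deficient least squares.
\end{remark}

\section{DISTRIBUTED CONTINUOUS-TIME ALGORITHM}\label{s:ct}

In this section, we determine the convergence speed of the algorithm of \cite{yi} under continuous communication. With gains $\alpha,\beta,\gamma,\theta>0$, the algorithm is
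\begin{equation}\label{alg}
\begin{aligned}
\dot x_i&=y_i,\\
\dot y_i&=-\gamma y_i-\alpha\beta\sum_jL_{ij}\hat x_j-\theta v_i-\alpha g_i,\qquad g_i(t)\in\partial f_i(x_i(t)),\\
\dot v_i&=\beta\sum_jL_{ij}\hat x_j,\qquad \sum_iv_i(0)=0.
\end{aligned}
\end{equation}
Here $\hat x_j$ is the position last broadcast by agent $j$, so continuous communication means $\hat x=x$. For differentiable costs, $g_i=\nabla f_i(x_i)$. In general, \eqref{alg} is an upper semicontinuous differential inclusion with nonempty compact convex values, so absolutely continuous solutions exist locally and extend as long as they stay bounded \cite{aubin}. Our statements apply to every maximal solution.

Let $\Delta(t)$ be the distance from $(x,y,v)(t)$ to the set of equilibria with $\sum_iv_i=0$. We call the algorithm \emph{exponentially stable} if, for every bounded set of initial states, there are $C,c>0$ such that $\Delta(t)\le Ce^{-ct}\Delta(0)$.

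\begin{theorem}\label{t:ct}
Let Assumption~\ref{a:cvx} hold, let $\mathcal G$ be connected, and let $\theta<\alpha\gamma$. Under \eqref{alg} with $\hat x=x$, all $x_i(t)$ converge to one point of $X^*$. Moreover:
\begin{enumerate}
\item[(i)] $F(x_i(t))-F^*=o(1/\sqrt t)$. If the $f_i$ are Lipschitz, then $\sup_t\sqrt t\,(F(x_i(t))-F^*)$ is bounded in terms of the gains, the graph, the Lipschitz constants, and the norms of the initial state and of a minimizer.
\item[(ii)] Under Assumption~\ref{a:lip}, $F(x_i(t))-F^*=o(1/t)$.
\item[(iii)] Under Assumption~\ref{a:lip}, the algorithm is exponentially stable if and only if Assumption~\ref{a:gr} holds with $r=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Without restricted strong convexity, \cite[Theorem 1]{yi} gives convergence for differentiable costs and no rate. Part (iii) replaces that hypothesis by the exact one. For the centralized gradient method, the corresponding equivalence is proved in \cite{necoara}.
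\end{remark}

\section{EVENT-TRIGGERED COMMUNICATION}\label{s:et}

Now agent $i$ broadcasts only at times $0=t^i_1<t^i_2<\cdots$, so that $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. Put $e_i=\hat x_i-x_i$. The agent computes the constants
\begin{equation}\label{const}
\delta=\frac12\Big(1-\frac{\theta}{\alpha\gamma}\Big),\quad
d_i=\max\Big\{1,\ \frac{\alpha\beta}{\gamma^2}\max_{j\in\mathcal N_i\cup\{i\}}L_{jj}\Big\},\quad
\varphi_i=\frac{5d_i^2}{\delta^3},\quad
\tau_i=\frac{\delta^2}{100\gamma d_i}.
\end{equation}
It monitors the change of its own Lagrangian since its last broadcast, together with its position error:
\begin{equation}\label{err}
\psi_i=\alpha\big(f_i(\hat x_i)-f_i(x_i)\big)+\theta v_i^\top e_i,\qquad
E_i=\max\{\psi_i,0\}+\gamma^2\varphi_i\|e_i\|^2 .
\end{equation}
With $\hat q_i=\frac12\sum_ja_{ij}\|\hat x_i-\hat x_j\|^2$ and any $\chi_i(0)>0$, the dynamic event-triggered law is
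\begin{align}
t^i_{k+1}&=\min\{t\ge t^i_k+\tau_i:\ E_i(t)\ge\chi_i(t)\},\label{law}\\
\dot\chi_i&=-\gamma\chi_i+\frac{\gamma\delta}{16}\big(\|y_i\|^2+\alpha\beta\hat q_i\big).\label{chi}
\end{align}
In \eqref{law}, $E_i$ is evaluated with $\hat x_i=x_i(t^i_k)$, and $\min\emptyset=\infty$. The following theorem is our main result.

\begin{theorem}\label{t:et}
Let Assumption~\ref{a:cvx} hold, let $\mathcal G$ be connected, and let $\theta<\alpha\gamma$. Let the agents run \eqref{alg}, where each agent $i$ either follows \eqref{law} or broadcasts at arbitrary times $t^i_k\to\infty$ with $t^i_{k+1}-t^i_k\le\tau_i$. Then solutions exist for all $t\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] Every agent that follows \eqref{law} has inter-event times at least $\tau_i$.
\item[(ii)] There is $x^\infty\in X^*$ such that $x_i(t)\to x^\infty$ and $y_i(t)\to0$ for all $i$. Also, $F\big(\frac1t\int_0^t\hat x_i\big)-F^*=O(1/t)$.
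\item[(iii)] Under Assumption~\ref{a:lip}, $F(x_i(t))-F^*=o(1/t)$.
\item[(iv)] Under Assumptions~\ref{a:gr} and~\ref{a:lip}, $x_i(t)\to x^\infty$ exponentially if $r=2$. If $r>2$, then
\[
F(x_i(t))-F^*=O\big(t^{-r/(r-2)}\big),\qquad \|x_i(t)-x^\infty\|=O\big(t^{-1/(r-2)}\big).
\]
\item[(v)] If all $\nabla f_i$ are globally $\overline M$-Lipschitz and $F-F^*\ge\mu\dist(\cdot,X^*)^2$ on $\mathbb R^p$, then the exponential rate is no less than
\[
\frac{c_*}{(1+\overline M)(1+1/\rho_2)(1+n/\mu)},
\]
where $c_*>0$ depends only on the four gains.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
Part (i) is enforced by the law. The content of the theorem is that waiting for $\tau_i$ is harmless whatever the costs are. The only graph data an agent needs are its own edge weights and its neighbors' degrees, which the law in \cite{yi} also uses. Function values are not needed, since $f_i(\hat x_i)-f_i(x_i)=-\int_{t^i_k}^tg_i^\top y_i$.
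\end{remark}

\begin{remark}
The hypotheses of \cite[Theorem 2]{yi} are a special case of those of (v). With all other data fixed, the rate guaranteed there is $O(\overline M^{\,-3})$ as $\overline M\to\infty$, whereas the rate in (v) has order $\overline M^{\,-1}$. Global constants enter the law in \cite{yi} because the product of $e$ with the error in $v$ is bounded by Young's inequality. We keep that product inside $\psi_i$ and evaluate it through the agent's energy balance (Lemma~\ref{l:samp}).
\end{remark}

\section{EXAMPLES}\label{s:ex}

In this section, four analytical examples show that the results are sharp. We take $\alpha=\beta=\gamma=1$, which is no restriction (see Appendix A). Unless stated otherwise, $\theta<1$, $p=1$, and edges have unit weight.

We first consider the gain condition. On a path of three agents, let $f_1=f_3=0$ and $f_2(u)=u^2$. Under continuous communication, $x_1-x_3$ obeys a linear equation with characteristic polynomial $s^3+s^2+s+\theta$. This polynomial is not Hurwitz for $\theta\ge1$. Hence $\theta<\alpha\gamma$ cannot be relaxed, even for strongly convex $F$.

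We then consider the sampling bound. Join two agents by an edge of weight $d\ge2$, let $f_1=f_2=0$, and let both broadcast with period $h=2/d\le1$. The map that advances $(x_1-x_2,\,y_1-y_2,\,v_1-v_2)$ by one period is linear, with determinant
\[
e^{-h}\Big(1+2d\big[\tfrac\theta2h^2+(1-\theta)(e^h-1-h)\big]\Big)\ge e^{-h}(1+2h)>1 .
\]
So there are unbounded solutions, and by continuity the same is true for $f_1=f_2=\epsilon u^2$ with small $\epsilon>0$. Thus the admissible gap $\tau_i$ in Theorem~\ref{t:et} cannot be replaced by $2/(\gamma d_i)$. For fixed $\delta$, its order in $d_i$ is optimal.

Next, we consider the smooth rates. Let two agents have $f_1=f_2=|u|^r$ with $r>2$. Let them start at rest at the same point $x^0>0$, where $f_1''(x^0)<1/4$, with $v(0)=0$ and identical triggering rules. The coupling vanishes, and $\ddot x_1+\dot x_1+f_1'(x_1)=0$. The region $0\le x_1\le x^0$, $-2f_1'(x_1)\le y_1\le0$ is invariant. Indeed, for $x_1>0$ we have $\dot y_1<0$ on its upper boundary and $\ddt(y_1+2f_1')=f_1'(1-4f_1'')>0$ on its lower boundary. Hence $\dot x_1\ge-2rx_1^{r-1}$, and $x_1(t)\ge c(1+t)^{-1/(r-2)}$. Both rates in Theorem~\ref{t:et}(iv) are therefore attained. Since $r$ is arbitrary, $o(1/t)$ cannot be replaced by $O(t^{-1-\epsilon})$ for any $\epsilon>0$.

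Finally, we consider Theorem~\ref{t:ct}(i), adapting the nearly parallel lines used for splitting methods in \cite{davis}. Let $H(\sigma)=\sigma^2/(2\epsilon^2)$ for $|\sigma|\le\epsilon^2$, and $H(\sigma)=|\sigma|-\epsilon^2/2$ otherwise. Give two agents in $\mathbb R^2$ the costs $f_1=H(\sigma_2-\epsilon\sigma_1)$ and $f_2=H(\sigma_2+\epsilon\sigma_1)$. They are $2$-Lipschitz for $\epsilon\le1$ and are minimized at the origin. Look for solutions $x_1=(\sigma_1,\sigma_2)$, $x_2=(\sigma_1,-\sigma_2)$, $v_1=-v_2=(0,\omega)$, and put $\Lambda=(\sigma_2-\epsilon\sigma_1)/\epsilon^2$. While $|\Lambda|\le1$, the equations are
\[
\ddot\sigma_1+\dot\sigma_1=\epsilon\Lambda,\qquad
\ddot\sigma_2+\dot\sigma_2+2\sigma_2+\theta\omega=-\Lambda,\qquad \dot\omega=2\sigma_2 .
\]
With $\pi(s)=s^3+s^2+2s+2\theta$, they have the complex solution
\[
(\Lambda,\sigma_1,\sigma_2,\omega)=e^{st}\Big(1,\frac{\epsilon}{s^2+s},\frac{-s}{\pi(s)},\frac{-2}{\pi(s)}\Big),\quad s=\epsilon\nu,
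\quad\text{if}\quad \epsilon+\frac1{\nu(1+\epsilon\nu)}+\frac{\nu}{\pi(\epsilon\nu)}=0 .
\]
At $\epsilon=0$ the last equation has the simple root $\nu=\mathrm i\sqrt{2\theta}$, so we can take $s=\mathrm i\epsilon\sqrt{2\theta}+O(\epsilon^2)$. A small fixed multiple of the real part has initial state bounded uniformly in $\epsilon$ and satisfies $|\Lambda|\le1$ on $[0,2\epsilon^{-2}]$. At some $t\in[\epsilon^{-2},2\epsilon^{-2}]$ it has $|\sigma_2|\ge c\epsilon$. For small $\epsilon$, at that time,
\[
F(x_1)-F^*\ge H(2\sigma_2-\epsilon^2\Lambda)\ge c\epsilon\ge c/\sqrt t .
\]
So the uniform bound of order $1/\sqrt t$ cannot be improved.

\section{CONCLUSION}\label{s:con}

In this paper, we showed that the second-order algorithm of \cite{yi} converges for all convex costs under asynchronous communication, with a minimum inter-event time determined by the gains and the local degrees. We obtained rates with sharp exponents and identified quadratic growth as the exact condition for exponential stability. The factor $\delta^2/100$ in $\tau_i$ has not been optimized. For nonsmooth costs under sampling, our rate concerns time averages, and a last-iterate rate in that case remains open.

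\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Useful Lemmas}

Throughout, Assumption~\ref{a:cvx} holds, $\mathcal G$ is connected, and $\theta<\alpha\gamma$.

\emph{Scaling.} Replace $t,\ y,\ f_i,\ L,\ \theta,\ v,\ \chi_i$ by $\gamma t,\ y/\gamma,\ \alpha f_i/\gamma^2,\ \alpha\beta L/\gamma^2,\ \theta/(\alpha\gamma),\ \alpha v/\gamma,\ \chi_i/\gamma^2$. This reduces \eqref{alg}--\eqref{chi} to the case $\alpha=\beta=\gamma=1$ and does not change $\delta$, $d_i$, or $\varphi_i$. Now $\theta=1-2\delta$ and $0<\delta<1/2$. With $w=\theta v$ and $\zeta=L\hat x$,
\begin{equation}\label{sys}
\dot x=y,\qquad \dot y=-y-\zeta-w-g,\qquad \dot w=\theta\zeta ,
\end{equation}
and $w$ is zero-sum at all times.

\emph{Centering.} Choose $x^*\in X^*$ and $g_i^*\in\partial f_i(x^*)$ with $\sum_ig_i^*=0$. Subtract $f_i(x^*)+g_i^{*\top}(\cdot-x^*)$ from $f_i$, and add $g_i^*$ to $w_i$. This preserves \eqref{sys}, $\psi_i$, and $F-F^*$. Afterwards $F^*=0$, and every $f_i$ is nonnegative and vanishes on $X^*$. We write $f(x)=\sum_if_i(x_i)$.

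\emph{Schedules.} For an agent that does not use \eqref{law}, define $\chi_i$ by \eqref{chi} with $\chi_i(0)=0$. In both theorems, for every $i$ and $t$,
\begin{equation}\label{adm}
\hat x_i(t)=x_i(s)\ \text{for some }s\in[0,t],\qquad\text{and}\qquad t-s\le\tau_i\ \text{ or }\ E_i(t)\le\chi_i(t).
\end{equation}
The estimates below use nothing else about the schedule.

Constants $c_0,C_0>0$ depend only on $\theta$. Constants $c,C>0$ may also depend on the costs, the graph, and a bound on the initial state. Both kinds may change from line to line. Derivatives are taken almost everywhere. Wherever $f_i(x_i(t))$ is differentiable in $t$, its derivative is $g_i^\top y_i$, because $f_i(x_i(\cdot))-g_i(t)^\top x_i(\cdot)$ has a minimum at $t$. The same chain rule holds along any other $C^1$ curve.

\begin{lemma}\label{l:sm}
Let Assumption~\ref{a:lip} hold, and let $\ell\le f_i$ be affine with slope $\bar g$. Then
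\[
\|\nabla f_i(u)-\bar g\|^2\le2M\big(f_i(u)-\ell(u)\big),\qquad f_i(u')\le2f_i(u)+M\|u'-u\|^2,
\]
where $M$ is uniform for $u,u',\bar g$ in a bounded set. If $\nabla f_i$ is globally $\overline M$-Lipschitz, one can take $M=\overline M$.
\end{lemma}

\begin{proof}
In the local case, take $M$ larger than $\|\nabla f_i(u)-\bar g\|$ and than a Lipschitz constant of $\nabla f_i$ on a ball containing the unit neighborhood of the bounded set. The descent inequality for $f_i-\ell\ge0$, applied from $u$ to $u-(\nabla f_i(u)-\bar g)/M$, gives the first claim. The descent and Young inequalities give $f_i(u')\le f_i(u)+\|\nabla f_i(u)\|^2/(2M)+M\|u'-u\|^2$. Now use the first claim with $\ell=0$.
\end{proof}

We next define two Lyapunov functions. Let $b=1-\delta=\theta+\delta$ and $\|w\|_*^2=w^\top L^\dagger w$. For any $u\in\mathbb R^p$ and any zero-sum $\lambda$, put
\begin{align*}
V_{u,\lambda}&=f(x)+\lambda^\top x+Q,\\
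Q&=\tfrac12\|y\|^2+by^\top(x-\bu)+\tfrac b2\|x-\bu\|^2+\tfrac12x^\top Lx+(w-\lambda)^\top x+\tfrac b{2\theta}\|w-\lambda\|_*^2 .
\end{align*}
For $u\in X^*$ and $\lambda=0$, this is the function used in \cite{yi}. Since $\theta<b<1$ and $|(w-\lambda)^\top x|\le\|w-\lambda\|_*(x^\top Lx)^{1/2}$,
\begin{equation}\label{Q}
c_0Q\le\|y\|^2+\|x-\bu\|^2+x^\top Lx+\|w-\lambda\|_*^2\le C_0Q .
\end{equation}

For the second function, let $\ell_{i,0}$ be an affine function supporting $f_i$ at $x_i(0)$, and let
\[
\partial_t\ell_{i,t}(\cdot)=\theta\big[f_i(x_i(t))+g_i(t)^\top(\cdot-x_i(t))-\ell_{i,t}(\cdot)\big].
\]
Then $\ell_{i,t}$ is an average of tangent planes, so $\ell_{i,t}\le f_i$. Its slope $\bar g_i$ satisfies $\dot{\bar g}_i=\theta(g_i-\bar g_i)$. Define $\xi$, $\eta$, and $z$ by
\begin{equation}\label{xi}
\bar g+w=-\theta y-2\delta\xi,\qquad \eta=y-\xi,\qquad z=x-\xi/\theta .
\end{equation}
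By \eqref{sys}, $\ddt(\bar g+w+\theta y)=-\theta(\bar g+w+y)=-2\delta\theta\eta$. The coupling $\zeta$ cancels here, which is the reason for averaging at the rate $\theta$. It follows that
\begin{equation}\label{filt}
\dot\xi=\theta\eta,\qquad \dot z=\xi=\theta(x-z),\qquad g-\bar g=-\dot y-2\delta\eta-\zeta .
\end{equation}
Put
\[
G_i=(f_i-\ell_{i,t})(x_i)\ge0,\qquad \Gamma_i=(f_i-\ell_{i,t})(z_i)\ge0,\qquad G=\sum_iG_i,
\]
\[
U=\tfrac12\|y\|^2+\tfrac\delta\theta\|\xi\|^2+\tfrac12x^\top Lx+G .
\]
These quantities are used only in the analysis.

\begin{lemma}\label{l:id}
For fixed $u$ and $\lambda$, let $D=F(u)-f(x)-g^\top(\bu-x)\ge0$ and $J=f(\hat x)+\lambda^\top\hat x-F(u)+D$. Then
\begin{align}
\dot V_{u,\lambda}&=-\delta\|y\|^2-\delta x^\top L\hat x-y^\top Le+b\sum_i\psi_i-bJ,\label{dV}\\
\dot U&=-2\delta\|\eta\|^2-\theta G-y^\top Le.\label{dU}
\end{align}
\end{lemma}

\begin{proof}
From \eqref{sys},
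\begin{align*}
\ddt\big(\tfrac12\|y\|^2+f(x)+w^\top x+\tfrac12x^\top Lx\big)&=-\|y\|^2-y^\top Le+\theta x^\top L\hat x,\\
\ddt\big(y^\top(x-\bu)+\tfrac12\|x-\bu\|^2\big)&=\|y\|^2-x^\top L\hat x-w^\top x+F(u)-f(x)-D,\\
\ddt\tfrac1{2\theta}\|w-\lambda\|_*^2&=(w-\lambda)^\top\hat x .
\end{align*}
Add $b$ times the last two lines to the first, and use $\sum_i\psi_i=f(\hat x)-f(x)+w^\top e$. This gives \eqref{dV}. Next, $\dot G=(g-\bar g)^\top y-\theta G$, so \eqref{filt} gives
\[
\ddt\big(\tfrac12\|y\|^2+G\big)=-2\delta y^\top\eta-y^\top L\hat x-\theta G .
\]
Adding $\ddt\big(\tfrac\delta\theta\|\xi\|^2+\tfrac12x^\top Lx\big)=2\delta\xi^\top\eta+y^\top Lx$ gives \eqref{dU}.
\end{proof}

The next lemma is the key step. It bounds the sampling error without any constant of $f_i$. Put
\[
P_i=\|y_i\|^2+\|\eta_i\|^2+\|\zeta_i\|^2,\qquad N_i=\tfrac12\|y_i\|^2-\tfrac12\|\eta_i\|^2,
\]
and define $Z_i\ge0$ by
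\begin{equation}\label{Z}
\dot Z_i=-Z_i/\tau_i+\theta\Gamma_i+3P_i+\varphi_i\tau_i\|y_i\|^2,\qquad Z_i(0)=0 .
\end{equation}

\begin{lemma}\label{l:samp}
For every $i$,
\begin{equation}\label{samp}
\ddt(N_i+\Gamma_i)\le-\theta\Gamma_i+2P_i,\qquad
\|e_i\|^2\le E_i\le\chi_i+\tfrac12\|\eta_i\|^2+3Z_i .
\end{equation}
\end{lemma}

\begin{proof}
All quantities in this proof belong to agent $i$, and we drop the index. Since $g-\bar g$ is a subgradient of $f-\ell_t$ at $x$, and $\xi=\theta(x-z)$,
\begin{equation}\label{c1}
(g-\bar g)^\top\xi\ge\theta(G-\Gamma)\ge-\theta\Gamma .
\end{equation}
Convexity also gives $\ddt f(z)\le\theta(f(x)-f(z))$. Hence
\begin{equation}\label{c2}
\dot\Gamma\le\theta\big(f(x)-f(z)\big)-\bar g^\top\xi-\theta\big[f(x)+g^\top(z-x)-\ell_t(z)\big]=(g-\bar g)^\top\xi-\theta\Gamma .
\end{equation}
From $N=\xi^\top y-\frac12\|\xi\|^2$ and \eqref{filt},
\begin{equation}\label{dN}
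\dot N=\xi^\top\dot y+\theta\|\eta\|^2=-(g-\bar g)^\top\xi+m,\qquad m=\|\eta\|^2-2\delta\eta^\top y-\zeta^\top y+\zeta^\top\eta .
\end{equation}
By Young's inequality, $m\le2P$ and $m+\|y\|^2+\zeta^\top y\le2P$. Adding \eqref{c2} and \eqref{dN} proves the first claim.

We have $\|e\|^2\le E$ because $\varphi\ge1$. By \eqref{adm}, it remains to bound $E(t)$ when $\hat x(t)=x(s)$ with $t-s\le\tau$. The function
\[
\sigma\mapsto f(x(s))-f(x(\sigma))+w(\sigma)^\top(x(s)-x(\sigma))
\]
vanishes at $s$ and equals $\psi(t)$ at $t$. Differentiating it and substituting $-(g+w)=\dot y+y+\zeta$ gives the energy balance
\[
\psi(t)=\tfrac12\|y(t)\|^2-\tfrac12\|y(s)\|^2+\int_s^t\Big(\|y\|^2+\zeta^\top y+\theta\zeta^\top\big(x(s)-x(\sigma)\big)\Big)d\sigma .
\]
By \eqref{c1} and \eqref{dN}, $\dot N\le\theta\Gamma+m$. Since $\frac12\|y\|^2=N+\frac12\|\eta\|^2$, we get
\[
\tfrac12\|y(t)\|^2-\tfrac12\|y(s)\|^2\le\tfrac12\|\eta(t)\|^2+\int_s^t(\theta\Gamma+m).
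\]
The last term of the energy balance contributes at most $\int_s^t\|\zeta\|\int_s^t\|y\|\le\frac\tau2\int_s^tP$, and $\tau\le1$. Also, $\|e(t)\|^2\le\tau\int_s^t\|y\|^2$. Therefore
\[
E(t)\le\tfrac12\|\eta(t)\|^2+\int_s^t\big(\theta\Gamma+3P+\varphi\tau\|y\|^2\big).
\]
The integrand is the nonnegative input of \eqref{Z}, and $\exp(-(t-\sigma)/\tau)\ge1/3$ for $\sigma\in[s,t]$. So the integral is at most $3Z(t)$.
\end{proof}

We now combine these estimates. Define
\begin{align*}
S&=U/\delta+\sum_iS_i,\qquad S_i=5\tau_i(N_i+\Gamma_i)+4\tau_iZ_i+2\chi_i,\\
R&=\|y\|^2+\|\xi\|^2+\|e\|^2+x^\top Lx+\hat x^\top L\hat x+G+\sum_i(\tau_i\Gamma_i+Z_i+\chi_i).
\end{align*}

\begin{lemma}\label{l:master}
We have $cR\le S\le C_0R$ and $\dot S\le CS$. Moreover, for all fixed $u$ and zero-sum $\lambda$,
\begin{equation}\label{master}
\ddt(V_{u,\lambda}+S)\le-c_0R-bJ .
\end{equation}
\end{lemma}

\begin{proof}
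The only terms of $S$ that can be negative are $5\tau_iN_i\ge-5\tau_i(\|y_i\|^2+\|\xi_i\|^2)$. They are absorbed by half of $U/\delta$, since $U/\delta\ge\|y\|^2+\|\xi\|^2$ and $\tau_i\le1/400$. Together with the bound on $\|e\|$ in \eqref{samp} and $\hat x=x+e$, this gives $cR\le S\le C_0R$.

We have $\sum_i\hat q_i=\hat x^\top L\hat x$. The Cauchy--Schwarz inequality gives $\|\zeta_i\|^2\le2d_i\hat q_i$, $e^\top Le\le2\sum_id_i\|e_i\|^2$, and
\[
\|Le\|^2\le2\sum_iL_{ii}\sum_ja_{ij}\big(\|e_i\|^2+\|e_j\|^2\big)\le4\sum_id_i^2\|e_i\|^2 .
\]
Furthermore, $2x^\top L\hat x=x^\top Lx+\hat x^\top L\hat x-e^\top Le$, and
\[
\big(1+\tfrac1\delta\big)|y^\top Le|\le\tfrac3{2\delta}\|y\|\|Le\|\le\tfrac\delta2\|y\|^2+\tfrac9{8\delta^3}\|Le\|^2 .
\]
Since $\delta d_i+9d_i^2/(2\delta^3)\le\varphi_i$, Lemma~\ref{l:id} yields
\begin{equation}\label{m1}
\ddt\big(V_{u,\lambda}+U/\delta\big)\le-\tfrac\delta2\big(\|y\|^2+x^\top Lx+\hat x^\top L\hat x\big)-2\|\eta\|^2-\tfrac\theta\delta G+\sum_iE_i-bJ .
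\end{equation}
By \eqref{chi}, \eqref{Z}, and \eqref{samp},
\[
\dot S_i+E_i\le-\theta\tau_i\Gamma_i-Z_i-\chi_i+\tfrac12\|\eta_i\|^2+22\tau_iP_i+4\varphi_i\tau_i^2\|y_i\|^2+\tfrac\delta8\big(\|y_i\|^2+\hat q_i\big).
\]
Here $4\varphi_i\tau_i^2=\delta/500$. Since $\tau_i\le\delta/(200d_i)$, we also have $22\tau_iP_i\le0.11\,\delta(\|y_i\|^2+\|\eta_i\|^2+2\hat q_i)$. Hence
\begin{equation}\label{m2}
\dot S_i+E_i\le-\theta\tau_i\Gamma_i-Z_i-\chi_i+\|\eta_i\|^2+\tfrac{3\delta}8\big(\|y_i\|^2+\hat q_i\big).
\end{equation}
Summing \eqref{m2} over $i$ and adding \eqref{m1} gives
\[
\ddt(V_{u,\lambda}+S)\le-\tfrac\delta8\big(\|y\|^2+x^\top Lx+\hat x^\top L\hat x\big)-\|\eta\|^2-\tfrac\theta\delta G-\sum_i(\theta\tau_i\Gamma_i+Z_i+\chi_i)-bJ .
\]
This implies \eqref{master}, by $\xi=y-\eta$ and \eqref{samp}. Finally, \eqref{dU} and \eqref{m2} give $\dot S\le CR\le CS$.
\end{proof}

\begin{lemma}\label{l:conv}
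The variables $x,y,w,\xi,\bar g$ and $S$ are bounded, uniformly for bounded initial states, and solutions exist for all $t\ge0$. Moreover, $\int_0^\infty(R+f(\hat x))<\infty$, $y\to0$, and all $x_i$ converge to one point of $X^*$.
\end{lemma}

\begin{proof}
Take $u=x^*$ and $\lambda=0$, so that $J\ge f(\hat x)\ge0$. Then \eqref{Q}, \eqref{xi}, and \eqref{master} give the bounds and the integrability. Broadcast times do not accumulate, so bounded solutions extend to all $t\ge0$.

From $\dot S\le CS$ we get $S(t)\le\exp(C)\int_{t-1}^tS\to0$. Thus $y$, $\xi$, $\Pi x$, and $G$ tend to zero. Choose $t_k\to\infty$ with $x(t_k)\to\bu$ and $w(t_k)\to w^\infty$ for some $u$ and $w^\infty$. By \eqref{xi}, $\bar g(t_k)\to-w^\infty$. Passing to the limit in
\[
f_i(\cdot)\ge\ell_{i,t}(\cdot)=f_i(x_i)-G_i+\bar g_i^\top(\cdot-x_i)
\]
gives $-w_i^\infty\in\partial f_i(u)$. Since $w^\infty$ is zero-sum, $u\in X^*$. Now repeat the centering with the point $u$ and these subgradients, which does not change $S$. Then $V_{u,0}+S$ is nonincreasing and tends to zero along $t_k$. Hence it tends to zero, and $x\to\bu$ by \eqref{Q}.
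\end{proof}

To obtain last-iterate rates, we let the comparison point $u$ slowly follow the agents.

\begin{lemma}\label{l:rate}
Under Assumption~\ref{a:lip}, there is a nonincreasing function $\Psi(t)=o(1/t)$ with $F(x_i)\le C\Psi$ for all $i$. If Assumption~\ref{a:gr} also holds, then
\begin{equation}\label{loj}
\dot\Psi\le-c\Psi^{2-2/r},\qquad\int_t^\infty\|y\|\le C\Psi(t)^{1/r}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat m=\frac1n\sum_i\hat x_i$. For a small $\epsilon>0$, define
\[
h=\hat m-u,\qquad\dot u=\epsilon h,\qquad u(0)=\hat m(0),\qquad\lambda=-\Pi\nabla f(\bu),\qquad
\Psi=V_{u,\lambda}+S+\tfrac b\epsilon F(u).
\]
The point $u(t)$ lies in the convex hull of past positions, so it is bounded independently of $\epsilon$. Until $\epsilon$ is fixed, no constant below depends on it.

By convexity,
\begin{equation}\label{r1}
J-D\ge\big(\nabla f(\bu)+\lambda\big)^\top(\hat x-\bu)=\nabla F(u)^\top h=\tfrac1\epsilon\ddt F(u).
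\end{equation}
Write $w+\nabla f(\bu)=(w+\bar g)+(g-\bar g)+(\nabla f(\bu)-g)$. By \eqref{xi} and Lemma~\ref{l:sm}, the squared norms of the three terms are at most $CR$, $CG$, and $CD$. Orthogonal decomposition then gives
\begin{equation}\label{r2}
\|w-\lambda\|^2+\tfrac1n\|\nabla F(u)\|^2=\|w+\nabla f(\bu)\|^2\le C(R+D).
\end{equation}
The function $\lambda$ is Lipschitz in $t$, with $\|\dot\lambda\|\le C\epsilon\|h\|$. The motion of $u$ and $\lambda$ therefore adds to $\dot V_{u,\lambda}$ the term
\[
-b\epsilon h^\top\Big(nh+\sum_i(y_i-e_i)\Big)-\tfrac b\theta\dot\lambda^\top L^\dagger(w-\lambda)
\le-\tfrac12b\epsilon n\|h\|^2+C\epsilon(R+D).
\]
Inequality \eqref{master} holds outside a null set that does not depend on $u$ or $\lambda$. Together with \eqref{r1}, it gives
\begin{equation}\label{r3}
\dot\Psi\le-(c_0-C\epsilon)(R+D)-\tfrac12b\epsilon n\|h\|^2 .
\end{equation}

Next, by convexity and Assumption~\ref{a:lip},
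\[
0\le f(x)+\lambda^\top x-F(u)-\tfrac1n\nabla F(u)^\top\sum_i(x_i-u)\le C\|x-\bu\|^2,
\]
and $\|\nabla F(u)\|^2\le CF(u)$ by Lemma~\ref{l:sm}. With \eqref{Q}, this gives
\begin{equation}\label{r4}
\tfrac12Q-CF(u)\le V_{u,\lambda}\le C\big(Q+F(u)\big).
\end{equation}
Put $T=R+\|x-\bu\|^2+\|w-\lambda\|^2+\|\nabla F(u)\|^2$. Since $\|x-\bu\|\le\|e\|+\|\Pi\hat x\|+\sqrt n\|h\|$, \eqref{r2} gives $T\le C(R+D+\|h\|^2)$. Now fix $\epsilon$ small enough. Then \eqref{r3} and \eqref{r4} yield
\begin{equation}\label{r5}
c\big(T+F(u)\big)\le\Psi\le C\big(T+F(u)\big),\qquad\dot\Psi\le-cT .
\end{equation}

In particular, $T$ is integrable. By Lemma~\ref{l:sm}, $F(u)\le2f(\hat x)+CT$, so $\Psi$ is integrable by Lemma~\ref{l:conv}. Since $\Psi$ is nonincreasing, $t\Psi(t)\le2\int_{t/2}^t\Psi\to0$. Lemma~\ref{l:sm} also gives $F(x_i)\le2F(u)+CT\le C\Psi$.

Under Assumption~\ref{a:gr}, convexity gives $F(u)\le\|\nabla F(u)\|\dist(u,X^*)\le C\sqrt T\,F(u)^{1/r}$. Hence $F(u)^{2-2/r}\le CT$. Since $T$ is bounded and $2-2/r\ge1$, it follows that $\Psi^{2-2/r}\le CT$. This proves the first part of \eqref{loj}. While $\Psi>0$, it also gives
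\[
-\ddt\Psi^{1/r}\ge cT\,\Psi^{1/r-1}\ge c\sqrt T\ge c\|y\|,
\]
and $y=0$ once $\Psi=0$. Integration proves the second part.
\end{proof}

\subsection{Proof of Theorem~\ref{t:ct}}

Convergence follows from Lemma~\ref{l:conv}. We prove the three parts in turn, using $e=0$ and $\psi_i=0$.

(i) By \eqref{dU}, $U$ is nonincreasing. By \eqref{dV}, \eqref{dU}, and $\xi=y-\eta$, we have $\ddt(V_{x^*,0}+U)\le-c_0U$. Hence $U$ is integrable, $U(t)=o(1/t)$, and
\[
tU(t)\le C_0\big(V_{x^*,0}(0)+U(0)\big).
\]
Since $\ell_{i,t}(x^*)\le f_i(x^*)=0$, \eqref{xi} gives, with $u=x^*$,
\[
f(x)\le G+\bar g^\top(x-\bu)=G-w^\top\Pi x-(\theta y+2\delta\xi)^\top(x-\bu)\le C\sqrt U .
\]
Finite convex functions are Lipschitz on bounded sets, so $F(x_i)\le f(x)+C\|\Pi x\|\le C\sqrt U$. The costs enter these constants, $V_{x^*,0}(0)$, and $U(0)$ only through $\|x^*\|$ and bounds on their subgradients. This proves (i).

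(ii) This is contained in Lemma~\ref{l:rate}.

(iii) After centering, $\nabla f_i=0$ on $X^*$, so the equilibria are $(x,y,w)=(\bu,0,0)$ with $u\in X^*$.

Suppose that Assumption~\ref{a:gr} holds with $r=2$, and use the notation of Lemma~\ref{l:rate}. We have $\|\lambda\|^2+\dist(u,X^*)^2\le CF(u)$, so \eqref{r5} gives $\Delta^2\le C\Psi$. At $t=0$, the vectors $x-\bu$, $y$, $w$, $g$, $\xi$, and $\nabla f(\bu)$ have norm at most $C\Delta(0)$. Also $F(u)+\sum_i\Gamma_i\le C\Delta(0)^2$ and $G_i=Z_i=\chi_i=0$ at that time. Thus $\Psi(0)\le C\Delta(0)^2$, and \eqref{loj} gives exponential stability.

Conversely, suppose that the algorithm is exponentially stable. For $u$ in a bounded set, start from $(x,y,w)=(\bu,0,0)$, so that $\Delta(0)=\sqrt n\dist(u,X^*)$. There is a time $t_1$, independent of $u$, with $\Delta(t_1)\le\Delta(0)/2$. Hence $\|x(t_1)-\bu\|\ge\Delta(0)/2$. On the other hand, $V_{u,0}(0)=F(u)$, and \eqref{dV} gives $\dot V_{u,0}\le bF(u)$. By \eqref{Q},
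\[
\tfrac n4\dist(u,X^*)^2\le\|x(t_1)-\bu\|^2\le C_0(1+t_1)F(u).
\]
This is Assumption~\ref{a:gr} with $r=2$. \qed

\subsection{Proof of Theorem~\ref{t:et}}

Every schedule in the theorem satisfies \eqref{adm} and has no accumulation point, so all the lemmas apply.

(i) This is immediate from \eqref{law}.

(ii) Lemma~\ref{l:conv} gives global existence and convergence. Let $X=\frac1t\int_0^t\hat x$, which is bounded. By Jensen's inequality and Lemma~\ref{l:conv}, $f(X)\le C/t$. By \eqref{sys}, $LX=(w(t)-w(0))/(\theta t)$, so $\|\Pi X\|\le C/t$. Hence $F(X_i)\le f(X)+C\|\Pi X\|\le C/t$.

(iii) This is contained in Lemma~\ref{l:rate}.

(iv) By \eqref{loj}, $\Psi$ decays exponentially if $r=2$, and $\Psi=O(t^{-r/(r-2)})$ if $r>2$. The claims follow from $F(x_i)\le C\Psi$ and $\|x_i(t)-x^\infty\|\le\int_t^\infty\|y\|\le C\Psi(t)^{1/r}$.

(v) Let $W=S+\min_{u\in X^*}V_{u,0}$. The part of $V_{u,0}$ that depends on $u$ can be written as $\frac{bn}2\|u-\frac1n\sum_i(x_i+y_i)\|^2$. The squared distance to a closed convex set is continuously differentiable, and its derivative is obtained by freezing the nearest point. So \eqref{master} gives
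\[
\dot W\le-c_0Y,\qquad Y=R+f(\hat x)+D,
\]
where $D$ is evaluated at the minimizing $u$. Since $\nabla f(\bu)=0$, \eqref{xi} and Lemma~\ref{l:sm} give
\[
\|w\|^2\le3\big(\|w+\bar g\|^2+\|g-\bar g\|^2+\|g\|^2\big)\le C_0(1+\overline M)Y,\qquad f(x)\le2f(\hat x)+\overline M\|e\|^2 .
\]
Let $u'$ be the projection of $\hat m=\frac1n\sum_i\hat x_i$ onto $X^*$. Then
\[
\|x-\bu'\|^2\le3\Big(\|e\|^2+\|\Pi\hat x\|^2+\frac n\mu F(\hat m)\Big),\qquad
F(\hat m)\le2f(\hat x)+\overline M\|\Pi\hat x\|^2 .
\]
Finally, $\|\Pi\hat x\|^2\le R/\rho_2$, $\|w\|_*^2\le\|w\|^2/\rho_2$, and $S\le C_0R$. By \eqref{Q},
\[
W\le S+V_{u',0}\le C_0(1+\overline M)(1+1/\rho_2)(1+n/\mu)\,Y .
\]
Hence $W$ decays exponentially at a rate of the stated form. Since $\|y\|^2\le C_0W$, the error $\|x_i(t)-x^\infty\|\le\int_t^\infty\|y\|$ decays at half that rate. Undoing the scaling changes the bound only by a factor that depends on the gains. \qed

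\end{document}
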